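# Does Partial Observability Make Long Horizons Polynomially Hard?

Claude

*Autonomous unpublished manuscript*

## Abstract

When the total reward of an episode is at most one, time-homogeneous tabular, linear and linear mixture MDPs can be learned from a number of episodes that is at most polylogarithmic in the horizon $H$. The general guarantees under partial observability are polynomial in $H$. We prove that polynomial dependence is necessary even when the number of unknown parameters is a constant.

For an unknown mixture of three known transition kernels, hiding one three-valued component of the state raises the sample complexity from $\mathrm{polylog}(H)$ to $\widetilde\Theta(H)$. With two kernels the rate is $\widetilde\Theta(\sqrt H)$. With $d$ kernels, a single hidden bit forces $\widetilde\Omega(H^{(d-1)/(d+1)})$ episodes. For time-homogeneous predictive state representations of fixed dimension $r$, the rate is $H^{\Theta(r)}$. For well-conditioned ones, the exponent $2$ in the known $H^2/\varepsilon^2$ bound cannot be lowered.

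## 1 Introduction

A longer episode requires a longer plan, but it also supplies more data. Jiang and Agarwal (2018) proposed to weigh these effects by bounding the total reward of an episode by one and counting the episodes needed to learn. They conjectured that for tabular MDPs this count grows linearly with $H$. Wang et al. (2020) disproved the conjecture. Horizon-free bounds have since been obtained for linear mixture MDPs, for linear MDPs, and for latent MDPs whose context is disclosed after each episode.

In all these results the learner eventually sees the whole state. When it does not, the general upper bounds are polynomial in $H$. The lower bounds we know of get their dependence on $H$ from models whose number of unknown parameters grows with $H$. This leaves the question of Jiang and Agarwal open for partially observed systems:

> *Can hidden state force a polynomial dependence on the horizon when the number of unknown parameters is fixed?*

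We show that it can, and that very little needs to be hidden.

**Theorem 1.1 (Informal version of Theorem 4.1).** *Suppose the transition kernel is an unknown mixture of three known kernels, and the agent sees everything except one variable with three values. Then $\widetilde\Theta(H)$ episodes are necessary and sufficient, in the worst case, to find a $0.1$-optimal policy.*

If that variable is visible, $\mathrm{polylog}(H)$ episodes suffice (Zhou and Gu, 2022). Hiding it produces exactly the conjectured linear rate, up to logarithms.

As usual for mixture models, the visible state space may be large. We also prove polynomial lower bounds for predictive state representations (PSRs) in which every size parameter is a constant.

## 2 Preliminaries

An episode has $H$ steps. Rewards are known nonnegative functions of the observations and sum to at most one in every episode. Policies may be randomized and may depend on the observed history. A policy is $\varepsilon$-optimal if its expected total reward is within $\varepsilon$ of the best such policy.

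The *sample complexity* of a class of environments is the least $K$ for which some algorithm uses at most $K$ episodes and, in every member of the class, returns an $\varepsilon$-optimal policy with probability at least $2/3$.

**Definition 2.1 (Mixture with a hidden part).** The state is a pair $(x,z)$ from finite sets. The agent observes $x$, while $z$ is hidden and takes $m$ values. The initial distribution and kernels $P_1,\dots,P_d$ are known. The true kernel, at every step, is $\sum_i\theta_iP_i$ for an unknown probability vector $\theta$. We write $N(d,m,H,\varepsilon)$ for the largest sample complexity of such a class.

Equivalently, at each step the environment privately rolls a $d$-sided die with law $\theta$ and applies the kernel indexed by the result. Any known procedure with memory $(x,z)$ that uses at most one roll per step defines such a class.

**Definition 2.2 (PSR).** A time-homogeneous PSR of dimension $r$, with actions $\mathcal A$ and observations $\mathcal O$, is given by $q_0,e\in\mathbb R^r$ and matrices $B_{a,o}$. For a history $\tau=(a_1,o_1,\dots,a_h,o_h)$ of any length, put $B_\tau=B_{a_h,o_h}\cdots B_{a_1,o_1}$. The probability of its observations given its actions is $e^\top B_\tau q_0$.

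The PSR is *$\Lambda$-revealing* if it has an action $a_0$ and a representation on $\mathbb R^{\mathcal O}$ with two properties.

- The vector $B_\tau q_0$ lists the probabilities of $\tau$ followed by each outcome of $a_0$.
- For all $x$, we have $\sum_\tau\|B_\tau x\|_1\le\Lambda\|x\|_1$. The sum is over the histories of any one length that are consistent with any one deterministic policy.

This is a time-homogeneous, one-step form of the conditioning assumptions of Liu et al. (2023) and Chen et al. (2023a).

## 3 Related Work

**Horizon-free learning.** After Wang et al. (2020), the remaining logarithms in $H$ were removed for tabular MDPs (Li et al., 2021; Zhang et al., 2022; Zhou et al., 2026). Mixtures of known kernels were studied by Modi et al. (2020) and Ayoub et al. (2020). For these, Zhang et al. (2021) and Zhou and Gu (2022) give bounds that are polylogarithmic in $H$ and independent of the number of states. Zhang et al. (2024) treat linear MDPs, and Zhou et al. (2023) treat latent MDPs with the context given in hindsight.

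**Partial observability.** Guarantees polynomial in $H$ are known for revealing POMDPs (Liu et al., 2022), latent MDPs with few contexts (Kwon et al., 2024), and well-conditioned PSRs (Liu et al., 2023; Chen et al., 2023a). Up to logarithms, the bound of Chen et al. (2023a) is $H^2/\varepsilon^2$ times the log-covering number of the class, times a polynomial in its size and conditioning parameters.

**Lower bounds.** Combination locks give exponential lower bounds, using a new unknown at every step (Krishnamurthy et al., 2016). The closest result for revealing models is that of Chen et al. (2023b), whose bounds contain a factor $H$ and use step-dependent dynamics. A recent lower bound for time-homogeneous low-rank MDPs (arXiv:2612.28975) is also linear in $H$ after normalization. It concerns fully observed models whose features must be learned from a general finite class.

**Techniques.** Our upper bound for mixtures uses the net of optimal policies of Wang et al. (2020). The fact that a signal present with probability $p$ leaks only $O(p^2)$ information underlies the square-root law of covert communication (Bash et al., 2013). The stopping rule in Section 5.5 is of iterated-logarithm type (Darling and Robbins, 1967). Rotations in linear representations appear in the probability clock of Jaeger (2000), and Tu et al. (2019) average over frequencies to prove lower bounds in system identification. Our upper bound for PSRs is a quantitative form of the equivalence argument for weighted automata (Schützenberger, 1961).

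## 4 Main Results and Technical Overview

**Theorem 4.1.** *For all $d\ge2$, $m\ge1$ and $\varepsilon\le1/2$,*
$$N(d,m,H,\varepsilon)=O_d\Big((\sqrt H/\varepsilon)^{d-1}\,\varepsilon^{-2}\log(H/\varepsilon)\Big).$$
*There is an absolute constant $C$ such that, for all large $H$,*
$$N(2,3,H,0.1)\ge\frac{\sqrt H}{\log^CH},\qquad N(3,3,H,0.1)\ge\frac{H}{\log^CH}.$$
*The hard classes have two actions and $\mathrm{poly}(H)$ visible states.*

The function $N$ is nondecreasing in $d$ and $m$. So for $d\in\{2,3\}$ the rate is $\widetilde\Theta(H^{(d-1)/2})$ for every $m\ge3$. Three hidden values are then as hard as arbitrarily many, up to logarithms.

**Theorem 4.2.** *For every fixed $d\ge2$ and all large $H$,*
$$N(d,2,H,0.1)\ge H^{\frac{d-1}{d+1}}\big/(\log H)^{O(d^2)}.$$
*This holds even if the agent may inspect the hidden bit at any time by ending the episode.*

**Theorem 4.3.** *Fix $k\ge1$. Let $\varepsilon\le1/40$, and let $H$ be large in terms of $k$.*

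*(a) PSRs of dimension $4k+3$, with five actions and four observations, require $\Omega_k(H^k/\varepsilon^2)$ episodes.*

*(b) $O_k(1)$-revealing PSRs of dimension $4k+3$, with five actions and $8k+4$ observations, require $\Omega_k(H^{2-4/(k+2)}/\varepsilon^2)$ episodes.*

*(c) For every $r\le H/2$, PSRs of dimension $r$ can be learned with $(|\mathcal A||\mathcal O|H/\varepsilon)^{O(r)}$ episodes.*

The hard class in (b) has $\mathrm{poly}(H)$ members. Hence the factor $H^2$ in the bound of Chen et al. (2023a) cannot be replaced by any smaller power.

### 4.1 Technical Overview

**Checking a Guess in Public.** We want an environment that pays the agent for guessing $\theta$ to accuracy about $H^{-1/2}$ and tells it almost nothing otherwise. A machine with $m$ states cannot check such a guess privately. From $H$ coin flips it detects only biases of size $(\log H)^{-O(m)}$ or more (Brody and Verbin, 2010; Steinberger, 2013). The counting must therefore happen in the visible state, yet showing the rolls would give $\theta$ away.

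**Linear Effect, Quadratic Leakage.** The environment shows many batches of samples, nearly all drawn from the agent's own guess. With a small probability $p$ a batch is drawn from $\theta$, and only the hidden variable records this. The guess is secretly disqualified when a true batch disagrees with it. After about $1/p$ batches the guess has been checked. Each batch leaks about $p^2$, so the total leakage is about $p$.

**From Coarse to Fine.** This requires that a true batch not stand out. We arrange it by checking accuracy $2^{-j}$ only after accuracy $2^{-(j-1)}$. Batches at scale $j$ have length about $4^j$, so we can afford $p\approx4^j/H$. With two free parameters, only a $4^{-j}$ fraction of the models survive to scale $j$. Every scale then leaks about $1/H$ on average.

**Resonance.** A PSR can contain an oscillator with an unknown frequency. By Parseval's identity, any input excites only about a $1/H$ fraction of the frequencies. Placing $k$ oscillators in series gives part (a) of Theorem 4.3. For part (b) we run them at tiny amplitude and accumulate their output, so that probing them reveals little.

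## 5 The Proof

### 5.1 Two Information Lemmas

Each lower bound compares a finite family $\{M_\theta\}$ with a reference environment $M_\circ$, which need not belong to the class. Let $P_\theta^\pi$ and $P_\circ^\pi$ be the laws of the observed episode under $\pi$. Write $\operatorname{avg}_\theta$ for the uniform average over the family.

**Lemma 5.1.** *Suppose that $\operatorname{avg}_\theta\mathrm{KL}(P_\circ^\pi\|P_\theta^\pi)\le\eta$ for every deterministic $\pi$. Suppose also that every policy is $\varepsilon$-optimal in at most a $1/6$ fraction of the family. Then the sample complexity is at least $1/(2\eta)$.*

*Proof.* Let $Q_\circ$ and $Q_\theta$ be the laws of a $K$-episode run, including the algorithm's random seed. Given the seed and the past, each episode uses a deterministic policy. The chain rule takes expectations under $Q_\circ$, which does not depend on $\theta$. Hence $\operatorname{avg}_\theta\mathrm{KL}(Q_\circ\|Q_\theta)\le K\eta$. By the inequalities of Pinsker and Jensen, the average success probability is at most $1/6+\sqrt{K\eta/2}$. This must be at least $2/3$. ∎

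**Lemma 5.2.** *If $P\ge Q/4$ pointwise, then $\mathrm{KL}(Q\|P)\le\ln4$. Moreover, for every distribution $\widetilde P$,*
$$\mathrm{KL}(Q\|P)\le20\,\mathrm{TV}(P,\widetilde P)+10\,\mathrm{KL}(\widetilde P\|Q).$$

*Proof.* The first claim is immediate. Let $h^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$, and put $t=\sqrt{P/Q}\ge1/2$ on the support of $Q$. The function $t^2-1-2\ln t$ and its derivative vanish at $1$. Its second derivative is at most $10$ for $t\ge1/2$. Therefore
$$\mathrm{KL}(Q\|P)=\mathbb E_Q[t^2-1-2\ln t]+P(\{Q=0\})\le5h^2(P,Q).$$
Now use $h^2(P,Q)\le2h^2(P,\widetilde P)+2h^2(\widetilde P,Q)$, together with $h^2\le2\,\mathrm{TV}$ and $h^2\le\mathrm{KL}$. ∎

We also use the bound
$$\mathrm{KL}\big((1-p)G+pT\,\big\|\,G\big)\le\chi^2\big((1-p)G+pT\,\big\|\,G\big)=p^2\chi^2(T\|G).\tag{1}$$

### 5.2 A Grid of Guesses

In Sections 5.2–5.5, let $k=d-1$, $L=\lceil\ln H\rceil$ and $b=\lceil6\ln L\rceil$. Let $\|\cdot\|$ be the maximum norm.

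For a spacing $\gamma\le1/(4d)$, let $\Gamma$ consist of the probability vectors whose first $k$ coordinates are multiples of $\gamma$ in $[1/(2d),1/d]$. All $d$ coordinates are then at least $1/(2d)$. Each free coordinate takes at least $1/(4d\gamma)$ values. This gives three facts.

- **(G1)** Distinct points are at least $\gamma$ apart, and $|\Gamma|\ge(4d\gamma)^{-k}$.
- **(G2)** For $s\ge\gamma$, at most a $(12ds)^k$ fraction of $\Gamma$ lies within distance $s$ of a given point.
- **(G3)** For $g\in\Gamma$ and any probability vector $\nu$, we have $\chi^2(\nu\|g)\le2d^2\|\nu-g\|^2$.

Both mixture constructions take $\theta\in\Gamma$. The first $\lceil\log_2|\Gamma|\rceil$ actions spell a *guess* $g\in\Gamma$ in binary, with unused strings mapped to a fixed point. The visible state stores the guess, a clock, the last displayed symbol, and the symbol counts of the current round. It has $\mathrm{poly}(H)$ values. The kernels read the clock from the state, so they are time-homogeneous. When a procedure ends, the visible state becomes absorbing.

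### 5.3 Three Hidden Values

Let $d\in\{2,3\}$. Let $J$ be the largest integer with $4^J\le H/(16L^2b)$, and note that $J\le L$. Set $\gamma=2^{-J}$. For $1\le j\le J$, set
$$n_j=b\,4^j,\qquad p_j=4^{j-J},\qquad R_j=4L/p_j.$$

**Definition 5.3.** The hidden variable takes the values *off*, *idle* and *live*. It starts off or idle, with probability $1/2$ each. After the guess, actions are ignored and stages $j=1,\dots,J$ are run. Stage $j$ has $R_j$ rounds, each of the following form.

1. If $z$ is idle, it becomes live with probability $p_j$.
2. The environment displays $n_j$ independent symbols. They have law $\theta$ if $z$ is live, and law $g$ otherwise.
3. Let $\hat\nu$ be their empirical distribution. If $z$ is live, it becomes off when $\|\hat\nu-g\|\ge2^{-j-1}$, and idle otherwise.

After stage $J$, the reward is $1$ if $z$ is idle and $0$ otherwise. The reference $M_\circ$ is the same procedure started with $z$ off.

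A round takes $n_j+2\le2n_j$ steps. The stages take at most $8L^2b\,4^J\le H/2$ steps, so the procedure fits in an episode for large $H$. Since $z$ starts off with probability $1/2$, we have $P_\theta^\pi\ge P_\circ^\pi/2$.

For $\theta\ne g$, let $j^*$ be the least $j\ge1$ with $\|\theta-g\|\ge2^{-j}$. By (G1), $j^*\le J$.

**Lemma 5.4.** *For large $H$, the guess $g=\theta$ has value at least $0.39$. If $g\ne\theta$, then $z$ is off at the end of stage $j^*$ with probability at least $1-H^{-2}$.*

*Proof.* In a live round of stage $j$, Hoeffding's inequality gives
$$\Pr\big[\|\hat\nu-\theta\|\ge2^{-j-1}\big]\le2d\,e^{-b/2}\le6/L^3.$$
If $g=\theta$, the probability that some round switches $z$ off is at most $\sum_jR_jp_j\cdot6/L^3\le24/L$. So the value is at least $\frac12-24/L$.

Let $g\ne\theta$ and $j=j^*$. Then $\|\hat\nu-\theta\|<2^{-j-1}$ implies $\|\hat\nu-g\|\ge2^{-j-1}$. Each round of this stage therefore switches an idle $z$ off with conditional probability at least $p_j/2$. The chance of surviving the stage is at most $(1-p_j/2)^{R_j}\le e^{-2L}\le H^{-2}$. ∎

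**Lemma 5.5.** *Let $W=e^{72b}$. If a deterministic policy $\pi$ guesses $g\ne\theta$, then*
$$\mathrm{KL}(P_\circ^\pi\|P_\theta^\pi)\le20H^{-2}+60LW\,4^{j^*-J}.$$

*Proof.* Let $\widetilde P$ be the law of the observations when $z$ is forced off at the end of stage $j^*$. Lemma 5.4 gives $\mathrm{TV}(P_\theta^\pi,\widetilde P)\le H^{-2}$.

Under both $\widetilde P$ and $P_\circ^\pi$ no reward is paid, and the observed episode is the same function of the displayed symbols. Under $P_\circ^\pi$ these symbols are independent with law $g$. Under $\widetilde P$, given all earlier symbols, a round of stage $j$ has law
$$(1-p)\,g^{\otimes n_j}+p\,\theta^{\otimes n_j}.$$
Here $p$ is $p_j$ times the conditional probability that $z$ is idle. Thus $p\le p_j$, and $p=0$ when $j>j^*$.

For $j\le j^*$ we have $\|\theta-g\|\le2^{1-j}$. By (G3),
$$\chi^2(\theta^{\otimes n_j}\|g^{\otimes n_j})\le\big(1+72\cdot4^{-j}\big)^{n_j}\le W.$$
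The chain rule and (1) give
$$\mathrm{KL}(\widetilde P\|P_\circ^\pi)\le\sum_{j\le j^*}R_jp_j^2W=4LW\sum_{j\le j^*}4^{j-J}\le6LW\,4^{j^*-J}.$$
Apply Lemma 5.2. ∎

*Proof of the lower bounds in Theorem 4.1.* Fix a deterministic policy, and let $g$ be its guess. By (G2), the fraction of $\theta$ with $j^*=j$ is $O(2^{-jk})$. The model $\theta=g$ has weight $O(2^{-Jk})$ and divergence at most $\ln4$. Since $k\le2$, we have $2^{-jk}4^{j-J}\le2^{-Jk}$ for all $j\le J$. Hence
$$\operatorname{avg}_\theta\mathrm{KL}(P_\circ^\pi\|P_\theta^\pi)=O\Big(H^{-2}+2^{-Jk}+LW\sum_{j=1}^J2^{-jk}4^{j-J}\Big)=O\big(L^2W2^{-Jk}\big).$$
This is at most $H^{-k/2}(\log H)^{O(1)}$, because $W=L^{O(1)}$ and $4^J>H/(64L^2b)$.

By Lemma 5.4, a $0.1$-optimal policy for $M_\theta$ guesses $\theta$ with probability at least $0.29-H^{-2}\ge1/4$. The law of its guess does not depend on the model. So each policy is $0.1$-optimal in at most four models, and Lemma 5.1 applies. ∎

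### 5.4 The Matching Upper Bound

The vectors $\sqrt\theta$ lie on the unit sphere of $\mathbb R^d$. So there is a set of $O_d(\alpha^{-(d-1)})$ parameters such that every $\theta$ has a member $\theta'$ with $\|\sqrt\theta-\sqrt{\theta'}\|_2\le\alpha$.

The laws of $H$ rolls under $\theta$ and $\theta'$ have Bhattacharyya coefficient at least $(1-\alpha^2/2)^H\ge1-H\alpha^2/2$. Their total variation distance is therefore at most $\alpha\sqrt H$. An episode is a function of the rolls and of independent randomness. The value of any policy thus differs by at most $\alpha\sqrt H$ between the two models.

Take $\alpha=\varepsilon/(4\sqrt H)$, and let $\Pi$ contain one optimal policy for each parameter in the net. Some member of $\Pi$ is $\varepsilon/2$-optimal in the true model. Run each member $O(\varepsilon^{-2}\log(2|\Pi|))$ times. With probability at least $2/3$, all empirical values are accurate to $\varepsilon/4$, and the empirical best is then $\varepsilon$-optimal. This completes the proof of Theorem 4.1. ∎

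### 5.5 One Hidden Bit

Fix $d\ge2$, and set
$$n=\lceil H^{2/(k+2)}\rceil,\qquad R=\Big\lfloor\frac{H}{2(n+2)}\Big\rfloor,\qquad p=\frac1R,\qquad\gamma=4\sqrt{L/n}.$$

**Definition 5.6.** The hidden bit starts at $0$. After the guess, the environment runs $R$ rounds of the following form.

1. Draw a fresh bit $z$ with $\Pr[z=1]=p$.
2. Display independent symbols, with law $\theta$ if $z=1$ and law $g$ if $z=0$. Let $D_t$ be the count vector of the first $t$ symbols minus $tg$. Raise an *alarm* if $\|D_t\|>\sqrt{bt}$. Stop at the first alarm or at $t=n$.
3. If no alarm was raised and $z=1$, pay reward $1$ and end the procedure. Otherwise reset $z$ to $0$.

A third action, *inspect*, displays $z$ and ends the procedure without reward. All other actions after the guess are ignored. In $M_\circ$ the bit is always $0$.

We have $P_\theta^\pi\ge(1-p)^RP_\circ^\pi\ge P_\circ^\pi/4$.

**Lemma 5.7.** *For large $H$, guessing $\theta$ and never inspecting has value at least $0.39$. If $g\ne\theta$, the probability that some round has $z=1$ and no alarm is at most $H^{-2}$.*

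*Proof.* Let $g=\theta$. By Hoeffding's maximal inequality, an alarm at some $t\in[2^i,2^{i+1})$ has probability at most $2de^{-b}$. Summing over $i\le\log_2n$ gives at most $1/2$ for large $H$. The value is thus at least $1-(1-p/2)^R\ge1-e^{-1/2}>0.39$.

Let $g\ne\theta$, and pick a coordinate where they differ by at least $\gamma$. In a round with $z=1$ and no alarm, its count is at least $n\gamma-\sqrt{bn}\ge3\sqrt{Ln}$ away from its mean. Given $z=1$, this has probability at most $2e^{-18L}$. Sum over the rounds, using $Rp=1$. ∎

**Lemma 5.8.** *Let $W=e^{8d^2b}$. Every string that can be displayed within a round has likelihood ratio at most $W$ for $\theta$ against $g$.*

*Proof.* Let the string have length $t\ge1$ and empirical distribution $\hat\nu$. No alarm occurred before time $t$, so $\|D_t\|\le\sqrt{bt}+1\le2\sqrt{bt}$. By (G3), the log-likelihood ratio is
$$t\,\mathrm{KL}(\hat\nu\|g)-t\,\mathrm{KL}(\hat\nu\|\theta)\le t\,\chi^2(\hat\nu\|g)\le2d^2\|D_t\|^2/t\le8d^2b.\qquad∎$$

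*Proof of Theorem 4.2.* A policy that inspects before completing its guess sees the same law in every model. So fix a deterministic $\pi$ with guess $g\ne\theta$. Modify $M_\theta$ so that step 3 always resets $z$ without paying, and inspection always displays $0$. Let $\widetilde P$ be the resulting law.

In the modified environment, Bayes' rule and Lemma 5.8 show that $z=1$ has probability at most $pW/(1-p)\le2pW$ given any observed history. This includes the history at which $\pi$ chooses to inspect. Under the natural coupling, the two environments differ only if a payment or an inspected $1$ is suppressed. With Lemma 5.7,
$$\mathrm{TV}(P_\theta^\pi,\widetilde P)\le H^{-2}+2pW.$$

Let $G$ and $T$ be the laws of a round's stopped string when the symbols come from $g$ and from $\theta$. Lemma 5.8 gives $\chi^2(T\|G)\le W$. Under $\widetilde P$, the episode is a function of $R$ independent strings with law $(1-p)G+pT$. Under $P_\circ^\pi$, it is the same function of $R$ independent strings with law $G$. By (1) and data processing,
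$$\mathrm{KL}(\widetilde P\|P_\circ^\pi)\le Rp^2W=pW.$$

Apply Lemma 5.2, and use (G1) for the model $\theta=g$. This gives
$$\operatorname{avg}_\theta\mathrm{KL}(P_\circ^\pi\|P_\theta^\pi)=O_d(pW+\gamma^k)\le H^{-k/(k+2)}(\log H)^{O(d^2)}.$$
As in Section 5.3, each policy is $0.1$-optimal in at most four models. Lemma 5.1 finishes the proof. ∎

### 5.6 Lower Bounds for Predictive State Representations

Fix integers $k,n\ge1$ and $\ell\ge2$. Put $\omega=e^{2\pi\mathrm i/\ell}$, $\zeta=e^{2\pi\mathrm i/(32k)}$ and $\rho=1-1/\ell$. The unknown is $\theta\in\{0,\dots,\ell-1\}^k$.

**Definition 5.9.** The environment keeps a register $(y,v,w)\in\mathbb R\times\mathbb C^k\times\mathbb C^k$. Initially $v_1=1$ and all other entries are zero. Four actions display *blank* and update the register.

- *tick:* $w_i\leftarrow\rho\,\omega^{\theta_i}w_i+(1-\rho)v_i$ for all $i$.
- *turn:* $v\leftarrow\zeta v$.
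- *shift:* $v\leftarrow(0,w_1,\dots,w_{k-1})$, and then $w\leftarrow0$.
- *collect:* $y\leftarrow(1-1/n)y+\operatorname{Re}(w_k)/n$, and then $v,w$ return to their initial values.

Regard $\xi=20\varepsilon\,(y,v/n,w/n)$ as a vector in $\mathbb R^{4k+1}$. The fifth action, *stop*, displays an index $j$ drawn from a known distribution $\mu$, and a sign $\sigma\in\{\pm1\}$ with mean $\xi_j$. The observation $(1,+1)$ has reward $1$, and all others have reward $0$. After *stop*, every action displays *done*. In $M_\circ$ the sign is uniform.

Every register entry keeps modulus at most $1$, so $|\xi_j|\le1/2$ and the environment is well defined.

It is a PSR on vectors $(c,\xi,c')\in\mathbb R^{4k+3}$, with $e^\top(c,\xi,c')=c+c'$. Initially $c=1$ and $c'=0$. Each register update is affine in $\xi$, hence linear in $(c,\xi)$. Its operator for *blank* applies this linear map and sets $c'=0$. The operator for *done* returns $(0,0,c')$. The operator for *stop* and $(j,\sigma)$ returns $(0,0,\mu(j)(c+\sigma\xi_j)/2)$. All other operators are zero.

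**Lemma 5.10.** *Every sequence of updates satisfies $\operatorname{avg}_\theta y^2\le(2/\ell)^k$. For each $\theta$, some sequence of length less than $C_k\ell n$ reaches $y\ge4/5$, where $C_k$ depends only on $k$.*

*Proof.* Consider a *collect* and the actions since the previous one, or since the start. Unless these include exactly $k-1$ shifts, $w_k=0$. Otherwise the shifts cut them into $k$ blocks, and $w_k=\prod_iG_i(\theta_i)$. For a block with $T$ ticks,
$$G(s)=(1-\rho)\sum_{t=0}^{T-1}\rho^t\omega^{st}u_t.$$
Here the ticks are numbered backward from $0$, and $u_t$ is $\zeta$ raised to the number of turns in the block before tick $t$.

Group the terms by $t\bmod\ell$ to write $G(s)=\sum_{j=0}^{\ell-1}a_j\omega^{sj}$. Then $\sum_j|a_j|\le1$ and $|a_j|\le(1-\rho)/(1-\rho^\ell)\le2/\ell$. Parseval's identity gives
$$\operatorname{avg}_s|G(s)|^2=\sum_j|a_j|^2\le2/\ell.$$
The coordinates of a uniform $\theta$ are independent, so $\operatorname{avg}_\theta|w_k|^2\le(2/\ell)^k$. Finally, $y$ is a combination of the collected values $\operatorname{Re}w_k$. Its weights are nonnegative, sum to at most one, and do not depend on $\theta$. Jensen's inequality proves the first claim.

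For the second claim, use $T=\lceil\ell\ln(32k)\rceil$ ticks in each block. With fewer than $32k$ turns before each tick, we can ensure $|\omega^{\theta_it}u_t-1|\le\pi/(32k)$. Then
$$|G_i(\theta_i)-1|\le\frac{\pi}{32k}+\rho^T\le\frac1{7k}.$$
Since $|G_i|\le1$, we get $\operatorname{Re}w_k\ge6/7$. Collecting this value $3n$ times gives $y\ge\frac67(1-e^{-3})\ge4/5$. ∎

*Proof of Theorem 4.3(a) and (b).* We will take $\mu(1)\ge1/2$. Stopping has value $\mu(1)(1+20\varepsilon y)/2$. Set $y=0$ for a policy that never stops, so that this expression bounds its value too.

If $C_k\ell n\le H$, an $\varepsilon$-optimal policy must have $\mathbb Ey\ge4/5-1/(10\mu(1))\ge3/5$. By Lemma 5.10 and the inequalities of Jensen and Markov, a given policy achieves this in at most a $3(2/\ell)^k$ fraction of the models. That fraction is at most $1/6$ for large $\ell$.

A deterministic policy sees only blanks until it stops, so it is a fixed action sequence. If it never stops, its divergence is zero. Otherwise
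$$\mathrm{KL}(P_\circ^\pi\|P_\theta^\pi)=-\frac12\sum_j\mu(j)\ln(1-\xi_j^2)\le\sum_j\mu(j)\xi_j^2.$$

For (a), take $\mu(1)=1$, $n=1$ and $\ell=\lfloor H/C_k\rfloor$. Lemma 5.1 applies with $\eta=400\varepsilon^2(2/\ell)^k$.

For (b), take $\mu(1)=1/2$ and $\mu(j)=1/(8k)$ for $j>1$. Let $\ell=\lceil H^{2/(k+2)}\rceil$ and $n=\lfloor H/(C_k\ell)\rfloor$. Lemma 5.1 applies with
$$\eta=400\varepsilon^2\big((2/\ell)^k+n^{-2}\big)=O_k\big(\varepsilon^2H^{-2+4/(k+2)}\big).$$

It remains to check that the models in (b) are $O_k(1)$-revealing, with $a_0=$ *stop*. Let $U$ be the linear map from $(c,\xi,c')$ to the outcome probabilities of *stop*. It is injective and depends only on $k$. Fix a left inverse $U^+$, and use the operators $UB_{a,o}U^+$ with initial vector $Uq_0$.

For a deterministic policy, at most $8k+3$ histories of a given length have a nonzero operator. It therefore suffices to bound every product of update operators by $O_k(1)$. The vector $(1,0,0)$ represents the zero register, whose orbit is bounded.

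Now consider $(0,\xi,0)$, and write $\xi=(y',v',w')$. Ticks, turns and shifts do not increase the largest modulus in $(v',w')$. The first *collect* adds at most this modulus to $|y'|$. It also erases $(v',w')$, because $c=0$. After that $|y'|$ cannot increase. Linearity gives the required bound. ∎

### 5.7 An Upper Bound for Predictive State Representations

**Lemma 5.11.** *Let $\beta=\varepsilon/(10|\mathcal O|H)$ and $\delta=(\varepsilon/10)(\beta/3)^{2r}$. Suppose two PSRs of dimension $r$ assign probabilities within $\delta$ to all histories of length at most $2r$. Then, under every policy, their $H$-step laws are within $\varepsilon/2$ in $\ell_1$ distance.*

*Proof.* In each PSR, restrict to the span of the reachable vectors, and quotient by the vectors annihilated by every $e^\top B_\tau$. Histories of probability zero now have state zero. The normalized states $B_\tau q_0/(e^\top B_\tau q_0)$ of the other histories span the space. They are bounded, because the functionals $e^\top B_{\tau'}$ span the dual and take values in $[0,1]$ on them.

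Use their closed, symmetric convex hull as a unit ball. Then
$$\|q_0\|=1,\qquad|e^\top x|\le\|x\|,\qquad\sum_o\|B_{a,o}x\|\le\|x\|.$$
The two inequalities hold at normalized states and extend by convexity. Take the direct sum of the two models, with the sum of their norms and the difference of their output functionals. The inequalities persist, and now $\|q_0\|=2$.

Start from $V_1=\operatorname{span}(q_0)$. If some unit vector $x\in V_j$ has $\operatorname{dist}(B_{a,o}x,V_j)\ge\beta$, adjoin $B_{a,o}x$ to form $V_{j+1}$. The process ends at some $V=V_j$ with $j\le2r$.

Let $\kappa_j$ be the maximum of $|e^\top B_\tau x|$ over unit $x\in V_j$ and histories of length at most $2r-j$. Then $\kappa_1\le\delta$. A unit vector of $V_{j+1}$ has the form $u+tB_{a,o}x$, with $u\in V_j$, $|t|\le1/\beta$ and $\|u\|\le1+1/\beta$. Hence $\kappa_{j+1}\le3\kappa_j/\beta$. It follows that $|e^\top x|\le(\varepsilon/10)\|x\|$ on $V$.

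Define seminorms by $F_0(x)=|e^\top x|$ and $F_{h+1}(x)=\max_a\sum_oF_h(B_{a,o}x)$. Each is bounded by the norm, and $F_H(q_0)$ is the largest $\ell_1$ distance over policies. Let $f_h$ be the maximum of $F_h$ over unit vectors $x\in V$. For such $x$, every $B_{a,o}x$ is within $\beta$ of $V$, so
$$f_{h+1}\le(1+|\mathcal O|\beta)f_h+|\mathcal O|\beta.$$
Therefore $f_H\le e^{\varepsilon/10}\cdot\varepsilon/5\le\varepsilon/4$, and $F_H(q_0)\le\varepsilon/2$. ∎

*Proof of Theorem 4.3(c).* Run each action sequence of length $2r$ for $O(r\delta^{-2}\log(2|\mathcal A||\mathcal O|))$ episodes. With probability at least $2/3$, this estimates the probability of every history of length at most $2r$ to accuracy $\delta/2$. Choose any member of the class within $\delta/2$ of the estimates, and return its optimal policy. By Lemma 5.11, this policy is $\varepsilon$-optimal. ∎

## 6 Discussion and Further Open Problems

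Horizon-free guarantees for mixture models depend on seeing the entire state. They fail when one bit is hidden, and with three hidden values the cost becomes linear in $H$. We have not optimized the logarithmic factors, and several exponents remain open.

**More Kernels.** For $d\ge4$ and fixed $m\ge3$, our bounds are $\widetilde\Omega(H)$ and $\widetilde O(H^{(d-1)/2})$. Our construction leaks about $1/H$ per episode in its first stage, however large $d$ is. We conjecture that the rate is $H^{1+o(1)}$ for all fixed $d,m\ge3$.

**One Bit Against Three Values.** With two kernels and one hidden bit, the exponent lies between $1/3$ and $1/2$. The proof of Theorem 4.1 uses its third value to set a surviving guess aside between tests. We do not know whether that value is needed for the larger exponent.

**Fixed-Size POMDPs.** Our mixture models count in a visible state space of polynomial size, and our PSRs use rotations by small angles. Neither is a POMDP with a bounded total number of states, so our lower bounds do not apply to that class.
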